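\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Cr}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[One Reflow Is Not Enough]{One Reflow Is Not Enough:\\
Distance Geometry and the Cells of Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rectified flow straightens the trajectories of flow matching by retraining
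on the model's own input--output pairs. We show that one such reflow step
does not in general give straight trajectories, even with a Gaussian source
and exact velocities. It fails for an open set of six-point targets in
every dimension $d\ge2$, for smooth Gaussian mixtures, and for large random
samples with probability tending to one. The obstruction is topological and
comes from a description of all trajectories for an arbitrary finite
target. Each trajectory is asymptotic to a segment that ends at a critical
point of the distance to the data and starts in an explicit cone, and each
such segment occurs exactly once. It follows that the set of initial states
sent to a given data point is always diffeomorphic to $\R^d$, and that two
of these cells share an interface precisely when their points are neighbors
in the Gabriel graph. In the plane, the tessellation is the dual of that
graph, whatever the weights. One cell can therefore be enclosed by another,
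which forces the reflow segments to cross.
\end{abstract}

\maketitle

\section{Introduction}

Flow matching transports Gaussian noise to data along the solutions of an
ordinary differential equation \cite{Lipman,LGL}. The cost of sampling
depends on how much these solutions bend, since a straight one is computed
by a single Euler step. The reflow procedure of \cite{LGL} joins each noise
sample to its output by a segment and trains a second flow on these
segments. That flow is straight when the segments do not collide. In
experiments it is nearly straight, which raises the question of whether one
exact reflow step always suffices.

For finite data, this is a question about a partition of space. Each data
point, or \emph{site}, $y_i$ has a cell $A_i$ consisting of the initial
states sent to it. Two segments with different endpoints collide when
$A_i+sy_i$ meets $A_j+sy_j$ for some $s>0$. The cells depend on the whole
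nonlinear evolution and have no known closed form.

Their topology is more accessible. Up to any time before the last, the flow
is a diffeomorphism, so the topology can be read arbitrarily late. In that
regime we use the idea of Biccari, Huang, Liu, and Zuazua \cite{BHLZ}: the
squared distance to the data governs the motion, and an explicit straight
path approximates the entire remaining trajectory. Their approximation
holds away from the Voronoi interfaces. We extend it to trajectories that
end on the interfaces, because these form the boundaries of the cells.

Theorem~\ref{thm:main} shows that every trajectory satisfies
\[
 X_t=(1-t)a+tc+O\bigl((1-t)^2|\log(1-t)|\bigr),\qquad t\to1^-,
\]
where $c$ is a critical point of the distance and $a$ lies in a polyhedral
cone attached to $c$. Each admissible pair $(c,a)$ comes from exactly one
initial state. Corollary~\ref{cor:cells} and Theorem~\ref{thm:gabriel} then
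determine the topology of each cell and all adjacencies. In the plane they
also determine which cells are bounded. No general position assumption is
needed. Theorem~\ref{thm:reflow} uses this description to answer the reflow
question in the negative.

\head{Relation to earlier work on reflow and assignment cells.}
Liu, Gong, and Liu \cite{LGL} bound the smallest straightness error among
$k$ rectifications by $O(1/k)$. Lee, Lin, and Fanti \cite{LLF} argue that
one reflow gives nearly straight paths in realistic settings. Bansal, Roy,
Sarkar, and Rinaldo \cite{BRSR} obtain exact straightness under conditions
on the first flow, which cover Gaussian targets and certain mixtures.
Counterexamples are known to the \emph{optimality} of heat-flow maps
\cite{Tanana,LS} and of rectified couplings \cite{HCD}. A straight coupling
need not be optimal, and to our knowledge straightness after one reflow
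from the independent Gaussian coupling was undecided.

The closest work on the cells is by Pierret, Hertrich, Hurault, and Delon
\cite{PHHD}. They prove that the cells are open and simply connected, and
homeomorphic to a ball under an additional assumption. Their four-point
example shows that adjacency and boundedness can differ from those of
optimal transport cells. We remove the assumption and identify the rule
behind these patterns. Late-time absorption near a site is proved in
\cite{Wan}, and convergence of every trajectory to a critical point is
\cite[Corollary~3.2]{BHLZ}. We include proofs of these two facts to cover
unequal weights.

Three other ideas are borrowed. Gabriel edges \cite{GS} are associated with
saddles of the distance function in the flow complex of Giesen and John
\cite{GJ}. Obtaining a contraction from the sign of a Hessian along a heat
flow is the method of Kim and Milman \cite{KM}. Solving backward from an
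approximate solution with integrable defect is Cook's method in scattering
theory \cite{Cook}.

\head{Organization of the paper.}
Section~\ref{sec:exact} puts the equation in a monotone form. The
structural results are stated in Section~\ref{sec:cells} and applied to
reflow in Section~\ref{sec:reflow}. Proofs follow in
Section~\ref{sec:proofs}, the counterexamples in
Section~\ref{sec:examples}, and remaining questions in
Section~\ref{sec:conclusions}.

\section{Exact dynamics and backward stability}\label{sec:exact}

Fix distinct sites $\Y=\{y_1,\dots,y_N\}\subset\R^d$ and a probability
measure $\mu=\sum_iw_i\delta_{y_i}$ with all $w_i>0$. Let
$\gamma=\mathcal N(0,I_d)$. Positive constants $C,\kappa$ may depend on
$\mu$ and may change between lines.

\subsection{Flow matching}
For independent $G\sim\gamma$ and $D\sim\mu$, the flow-matching velocity at
$(x,t)$ is $\E[D-G\mid(1-t)G+tD=x]$. Its trajectories solve
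\[
 \dot X_t=\frac{\bar y_t(X_t)-X_t}{1-t},\qquad
 \bar y_t(x)=\frac{\sum_iw_iy_i\,e^{-|x-ty_i|^2/(2(1-t)^2)}}
                  {\sum_iw_i\,e^{-|x-ty_i|^2/(2(1-t)^2)}},
 \qquad 0\le t<1.
\]
If $X_0\sim\gamma$, then $X_t$ has the law of $(1-t)G+tD$
\cite{Lipman,LGL}.

\subsection{A monotone form of the equation}
Put $s=t/(1-t)$ and $W_s=X_t/(1-t)$. Then $W_0=X_0$ and
\begin{equation}\label{eq:W}
 W_s'=m_s(W_s),\qquad m_s(W)=\sum_i\pi_iy_i,\qquad
 \pi_i\propto w_ie^{-|W-sy_i|^2/2},
\end{equation}
with $\sum_i\pi_i=1$. The field is smooth and bounded, so $x\mapsto W_s(x)$
is a diffeomorphism of $\R^d$ for every $s\ge0$. For $s>0$ we also write
$Z_s=W_s/s=X_t/t$.

The Jacobian of $m_s$ is $s$ times the covariance of the sites under $\pi$.
Hence $m_s$ is \emph{monotone}: $\ip{m_s(p)-m_s(q)}{p-q}\ge0$. For any
monotone field $g_s$, call $\delta_P(s)=|P_s'-g_s(P_s)|$ the defect of a
$C^1$ curve $P$. Two curves satisfy $|P-Q|'\ge-\delta_P-\delta_Q$ almost
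everywhere, and therefore
\begin{equation}\label{eq:back}
 |P_s-Q_s|\le|P_S-Q_S|+\int_s^S(\delta_P+\delta_Q)(u)\,\dd u,
 \qquad s\le S.
\end{equation}

\section{The distance function and the assignment cells}\label{sec:cells}

\head{Critical points and their cones.}
Let $I(c)$ be the set of indices of the sites nearest to $c$. The Clarke
critical points of the squared distance form the set
\[
 \Cr=\bigl\{c\in\R^d:\ c\in\conv\{y_i:i\in I(c)\}\bigr\}\supset\Y.
\]
This set is finite. Indeed, the difference of two critical points with the
same nearest sites is both parallel and orthogonal to the affine hull of
those sites. For $c\in\Cr$, write $v_i=y_i-c$ and define
\[
 K_c=\{a\in\R^d:\ \ip a{v_i}\le0\ \text{ for all }i\in I(c)\}.
\]

The nearest sites lie on a sphere, so all are vertices of their convex
hull. Let $I_0(c)$ index the vertices of the smallest face containing $c$.
A strictly positive combination of the $v_i$, $i\in I_0(c)$, vanishes.
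Thus $K_c$ lies in $L_c=\{v_i:i\in I_0(c)\}^\perp$. Since faces of
polytopes are exposed, the set
\[
 K_c^\circ=\{a\in L_c:\ \ip a{v_i}<0\ \text{ for all }
 i\in I(c)\setminus I_0(c)\}
\]
is nonempty. It is the relative interior of $K_c$, and the codimension of
$K_c$ is the dimension of that smallest face. For a site, $K_c=\R^d$.

\begin{theorem}[Classification of trajectories]\label{thm:main}
The following statements hold for every finite target $\mu$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Terminal data.} For each initial state $x$ there are
$c\in\Cr$ and $a\in K_c$ such that
\[
 W_s(x)=sc+a+O(s^{-1}\log s)\qquad(s\to\infty).
\]
\item \textbf{Existence and uniqueness.} Each pair $c\in\Cr$, $a\in K_c$
arises from exactly one initial state, denoted $\Theta_c(a)$.
\item \textbf{Regularity.} The map $\Theta_c:K_c\to\R^d$ is $1$-Lipschitz
and is a homeomorphism onto its image. Its restriction to $K_c^\circ$ is a
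$C^\infty$ embedding.
\end{enumerate}
\end{theorem}

We call $c$ the \emph{endpoint} and $a$ the \emph{offset}. The
flow-matching map is $T(x)=c$, and its cells are $A_i=T^{-1}(y_i)$.

\begin{corollary}[Every cell is a ball]\label{cor:cells}
Each $A_i$ is open and has Gaussian measure $w_i$. The map $\Theta_{y_i}$
is a $1$-Lipschitz diffeomorphism from $\R^d$ onto $A_i$ that sends
$\gamma$ to $\gamma(\,\cdot\mid A_i)$.
\end{corollary}

In particular, $\gamma(\,\cdot\mid A_i)$ inherits the Gaussian Poincar\'e
and logarithmic Sobolev inequalities, although $A_i$ need not be convex.

\head{Gabriel edges.}
Call $\{i,j\}$ a \emph{Gabriel edge} if the closed Voronoi cells of $y_i$
and $y_j$ share a face of dimension $d-1$ containing the midpoint
$c=(y_i+y_j)/2$. This holds if the closed ball with diameter $[y_i,y_j]$
contains no other site, and fails if the open ball contains one. When
$i,j\in I(c)$, the common face agrees near $c$ with $c+K_c$. Consequently,
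the critical points with $\dim K_c=d-1$ are exactly the midpoints of
Gabriel edges, and $I_0(c)=\{i,j\}$ for these points.

For each Gabriel edge put $\Gamma_{ij}=\Theta_c(K_c^\circ)$. By
Theorem~\ref{thm:main}, this is a smooth hypersurface diffeomorphic to
$\R^{d-1}$. Let $\Xi$ be the complement of all the $A_i$ and $\Gamma_{ij}$.
It is a finite union of Lipschitz images of cones of dimension at most
$d-2$, so $\mathcal H^{d-1}(\Xi)=0$.

\begin{theorem}[Gabriel structure of the tessellation]\label{thm:gabriel}
For all sites and all positive weights:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Adjacency.} Every point of $\Gamma_{ij}$ belongs to
$\partial A_i\cap\partial A_j$ and has a neighborhood contained in
$A_i\cup\Gamma_{ij}\cup A_j$. Hence, for $i\ne j$,
\[
 \mathcal H^{d-1}(\partial A_i\cap\partial A_j)>0
 \quad\Longleftrightarrow\quad\{i,j\}\text{ is a Gabriel edge}.
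\]
\item \textbf{Planar duality.} If $d=2$, the vertices $\Xi\cup\{\infty\}$
and the arcs $\Gamma_{ij}$ form a finite multigraph on the sphere, dual to
the straight-line Gabriel graph. The cell $A_i$ is unbounded if and only if
$y_i$ lies on the boundary of the outer face of the Gabriel graph.
\end{enumerate}
\end{theorem}

\section{Straightness after one reflow}\label{sec:reflow}

Let $T$ be the flow-matching map of a target with finite second moment.
Reflow uses the segments and the velocity
\[
 C_t=(1-t)G+tT(G),\qquad u_t(x)=\E[T(G)-G\mid C_t=x].
\]
The second rectified flow is a solution of $\dot R_t=u_t(R_t)$ with the
same marginals as $C_t$. It is \emph{straight} if $R_t=(1-t)R_0+tR_1$
almost surely. Following \cite{LGL}, measure the collisions by
\[
 \mathcal D(T)=\int_0^1\E|T(G)-G-u_t(C_t)|^2\,\dd t
 =\int_0^1\frac{\E\bigl|T(G)-\E[T(G)\mid C_t]\bigr|^2}{(1-t)^2}\,\dd t.
\]

If a straight second flow exists, then $\mathcal D(T)=0$. To see this,
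compare the coefficients of $t^2$ in $\E|R_t|^2=\E|C_t|^2$, which gives
$\E|R_1-R_0|^2=\E|T(G)-G|^2$. On the other hand, the equation gives
\[
 \E|R_1-R_0|^2=\int_0^1\E|u_t(C_t)|^2\,\dd t
 =\E|T(G)-G|^2-\mathcal D(T).
\]
Thus $\mathcal D(T)>0$ excludes straightness, whether or not the second
equation is well posed.

\begin{proposition}[Enclosed cells force collisions]\label{prop:cross}
Let $d\ge2$ and let $\mu$ be finitely supported.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $A_i$ is bounded and $y_i$ has at most one Gabriel neighbor, then
\begin{equation}\label{eq:cross}
 (A_i+sy_i)\cap(A_j+sy_j)\ne\emptyset
 \quad\text{for some }j\ne i\text{ and }s>0.
\end{equation}
\item Condition \eqref{eq:cross} implies $\mathcal D(T)>0$ and persists
under small changes of the sites and weights. It also implies
$\mathcal D(T_\eps)>0$ for all small $\eps>0$, where $T_\eps$ is the
flow-matching map of $\mu*\mathcal N(0,\eps^2I_d)$.
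\end{enumerate}
\end{proposition}

\begin{theorem}[One reflow is not enough]\label{thm:reflow}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Six sites.} There are six points of $\R^d$ such that, for
every choice of positive weights, the second rectified flow is not
straight. The same holds for all sufficiently close sites and weights, and
for the mixtures $\sum_iw_i\mathcal N(y_i,\eps^2I_d)$ with $\eps$ small.
\item \textbf{Random data.} Let $\mu$ be the empirical measure of $N$
independent samples from a density that lies between two positive constants
on some ball. With probability tending to one as $N\to\infty$, the second
rectified flow is not straight.
\end{enumerate}
\end{theorem}

\section{Proofs of the structural results}\label{sec:proofs}

The classification is proved first, by comparing trajectories with explicit
curves through \eqref{eq:back}. We then study late restarts along a Gabriel
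edge, and finally prove the collision criterion.

\subsection{Terminal data}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\leavevmode
\head{Step 1: Convergence to a critical point.}
For $s\ge1$ we have $sZ_s'=b_s(Z_s)$, where
\[
 b_s(z)=m_s(sz)-z=-\nabla U_s(z),\qquad
 U_s(z)=-\frac1{s^2}\log\sum_iw_ie^{-s^2|z-y_i|^2/2}.
\]
By monotonicity of $L^p(\mu)$ norms, $U_s$ is nonincreasing in $s$. Also
$U\le U_s\le U+Cs^{-2}$, where $U=\frac12\dist(\cdot,\Y)^2$. Hence
\begin{equation}\label{eq:energy}
 \int_{s_1}^\infty|b_s(Z_s)|^2\,\frac{\dd s}s
 \le\Delta(s_1):=U_{s_1}(Z_{s_1})-\lim_{s\to\infty}U_s(Z_s)<\infty.
\end{equation}

If $z_n\to z$ and $s_n\to\infty$, the weights of the sites outside $I(z)$
tend to zero. Therefore
\begin{equation}\label{eq:graph}
 \text{every limit point of }b_{s_n}(z_n)\text{ lies in }
 \conv\{y_i-z:i\in I(z)\}.
\end{equation}
Take $\delta>0$ so small that the closed balls of radius $2\delta$ around
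the points of $\Cr$ are disjoint. By \eqref{eq:graph} and the boundedness
of $m_s$, there is $\eta>0$ such that $|b_s(z)|\ge\eta$ whenever $s$ is
large and $\dist(z,\Cr)\ge\delta$. After a large time $s_1$, the trajectory
spends finite logarithmic time in this region and travels a length at most
$\Delta(s_1)/\eta$ there. It thus visits the $\delta$-neighborhood of $\Cr$
at arbitrarily late times and crosses the shells
$\delta\le|z-c|\le2\delta$ only finitely often. As $\delta$ is arbitrarily
small, $Z_s$ converges to some $c\in\Cr$.

\head{Step 2: A trajectory with prescribed terminal data.}
Fix $c\in\Cr$, write $I=I(c)$ and $I_0=I_0(c)$, and set $V_s=W_s-sc$. Then
\begin{equation}\label{eq:V}
 V_s'=\sum_i\pi_iv_i,\qquad
 \pi_i\propto w_i\exp\bigl(s\ip{V_s}{v_i}-s^2|v_i|^2/2\bigr).
\end{equation}
Keeping only the indices in $I$ gives the monotone field $g_s=\nabla f_s$,
where $f_s$ is the convex function
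\[
 f_s(V)=\frac1s\log\sum_{i\in I}w_ie^{s\ip V{v_i}}.
\]
The other sites are strictly farther from $c$. After decreasing $\delta$,
we therefore have
\begin{equation}\label{eq:reduced}
 |m_s(sc+V)-c-g_s(V)|\le Ce^{-\kappa s^2}
 \qquad\text{for }|V|\le2\delta s.
\end{equation}

The function $z\mapsto\sum_{i\in I_0}w_ie^{\ip z{v_i}}$ is coercive on
$L_c^\perp$, because a strictly positive combination of these $v_i$
vanishes. Its minimizer $z_*$ satisfies
$\sum_{i\in I_0}w_ie^{\ip{z_*}{v_i}}v_i=0$. Choose $\xi\in L_c$ with
$\ip\xi{v_i}\le-2$ for $i\in I\setminus I_0$. For $a\in K_c$ and $s\ge3$,
put
\[
 P_s^a=a+\frac{z_*+\xi\log s}s,\qquad \omega(s)=\frac{\log s}s.
\]
In the numerator of $g_s(P_s^a)$, the terms from $I_0$ cancel and the
others are $O(s^{-2})$. The denominator is bounded below. Thus
\begin{equation}\label{eq:model}
 |P_s^a-a|+\int_s^\infty|(P_u^a)'-g_u(P_u^a)|\,\dd u\le C\omega(s),
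 \quad\text{uniformly in }a\in K_c.
\end{equation}

Let $V^{a,S}$ solve \eqref{eq:V} with $V_S^{a,S}=P_S^a$. Estimates
\eqref{eq:back}, \eqref{eq:reduced}, and \eqref{eq:model} give
\begin{equation}\label{eq:approx}
 |V_s^{a,S}-a|\le C\omega(s),\qquad3\le s\le S,
\end{equation}
uniformly for $a$ in bounded subsets of $K_c$. Applying \eqref{eq:back}
again gives $|V_s^{a,S}-V_s^{a,S'}|\le C\omega(S)$ for $0\le s\le S\le S'$.
Hence $V^{a,S}$ converges to a solution $V^a$ on $[0,\infty)$ with
$|V_s^a-a|\le C\omega(s)$. Define $\Theta_c(a)=V_0^a$. By \eqref{eq:back},
any two solutions with limits $a$ and $a'$ start at distance at most
$|a-a'|$. This proves (ii) and the Lipschitz bound.

\head{Step 3: Every trajectory has an offset.}
Hoffman's error bound \cite{Hoffman} states that the distance to a nonempty
polyhedron is at most a constant times the largest violation of its
defining inequalities. Since $\max_{i\in I}\ip V{v_i}\ge0$, it provides
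$\beta>0$ such that
\[
 \max_{i\in I}\ip V{v_i}\ge\beta\dist(V,K_c)\qquad(V\in\R^d).
\]
Decrease $\delta$ so that $\delta<\beta/4$. Consider a solution with
\begin{equation}\label{eq:stay}
 |V_s|\le2\delta s\qquad\text{for all }s\ge s_1,
\end{equation}
where $s_1\ge3$ is large enough that the error in \eqref{eq:reduced} is at
most $\beta/4$. Every trajectory with $Z_s\to c$ satisfies this for some
$s_1$.

Let $\Pi$ be the projection onto $K_c$ and put $r_s=|V_s-\Pi V_s|$. We have
$f_s\le0$ on $K_c$ and $f_s(V_s)\ge\beta r_s-C_0/s$, where
$C_0=-\log\min_iw_i$. Convexity gives
\[
 \ip{g_s(V_s)}{V_s-\Pi V_s}\ge f_s(V_s)-f_s(\Pi V_s)\ge\beta r_s-C_0/s.
\]
Consequently $r_s'\ge3\beta/4-C_0/(sr_s)$ whenever $r_s>0$. If $sr_s$ ever
exceeded $4C_0/\beta$, then $r_s'\ge\beta/2$ from that time on. This would
contradict $r_s\le|V_s|\le2\delta s$. Hence $r_s\le C/s$ for $s\ge s_1$.

For $s_1\le s\le S$, apply \eqref{eq:back} for the field $g$ to the curves
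$V$ and $P^{\Pi V_S}$. They are within $C\omega(S)$ at time $S$, and their
defects are bounded by \eqref{eq:reduced} and \eqref{eq:model}. We obtain
$|V_s-V_S|\le C\omega(s)$. Therefore $V_s$ converges to some $a\in K_c$,
and
\begin{equation}\label{eq:rate}
 |V_s-a|\le C\omega(s)\qquad(s\ge s_1),
\end{equation}
with $C$ independent of the trajectory. This proves (i).

\head{Step 4: Continuity of the offset.}
Let $x_n\to x$, all with endpoint $c$, and let $a_n,a$ be their offsets.
For every large $s_1$,
\[
 |Z_{s_1}(x)-c|<\delta,\qquad U_{s_1}(Z_{s_1}(x))-U(c)<\eta\delta.
\]
The same inequalities hold for $x_n$ when $n$ is large. By the length bound
of Step~1, these trajectories cannot cross the shell around $c$ after time
$s_1$, so they satisfy \eqref{eq:stay}. Now \eqref{eq:rate} gives
$\limsup_n|a_n-a|\le2C\omega(s_1)$. Letting $s_1\to\infty$ shows that
$\Theta_c^{-1}$ is continuous.

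\head{Step 5: Smoothness.}
Let $B\subset K_c^\circ$ be a closed ball of $L_c$. For $a\in B$, the
difference $E_s=V_s^{a,S}-a$ solves
\[
 E_s'=F_s(a,E_s),\qquad F_s(a,E)=m_s(sc+a+E)-c,
\]
and $E_S$ does not depend on $a$. By \eqref{eq:approx}, $E_s$ is uniformly
small for $s_B\le s\le S$, with $s_B$ large and independent of $S$. In this
range the weights outside $I_0$ are $O(e^{-\kappa s})$, and the exponents
in \eqref{eq:V} indexed by $I_0$ do not depend on $a$. Thus every
derivative of $F_s$ is bounded by a polynomial in $s$. A derivative
involving $a$ has an additional factor $e^{-\kappa s}$.

A derivative $H_s$ of $E_s$ in $a$, of order $n\ge1$, solves
$H'=(D_EF_s)H+Q$ with $H_S=0$. Each term of $Q$ contains an $a$-derivative
of $F_s$, or an $a$-derivative of $E_s$ of order between $1$ and $n-1$.
Since $D_EF_s$ is positive semidefinite, \eqref{eq:back} gives
$|H_s|\le\int_s^S|Q|$. By induction, $|H_s|$ is at most a polynomial in $s$
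times $e^{-\kappa s}$, uniformly in $S$. Letting $S\to\infty$, we conclude
that $V_s^a$ is smooth in $a\in K_c^\circ$ and that
\begin{equation}\label{eq:derivative}
 \|D_aV_s^a-\mathrm{id}_{L_c}\|\le\tfrac12
 \qquad\text{for }a\in B\text{ and all large }s.
\end{equation}
Hence $\Theta_c(a)=W_s^{-1}(sc+V_s^a)$ is an immersion on $K_c^\circ$.
Together with Step~4, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cells}]
Since $K_{y_i}^\circ=\R^d$, only the statements about measures remain.
Under Gaussian initialization, $W_s$ has law
$\sum_jw_j\mathcal N(sy_j,I_d)$. For $\varphi\in C_c(\R^d)$,
Theorem~\ref{thm:main}(i) and dominated convergence give
\[
 \int_{A_i}\varphi\circ\Theta_{y_i}^{-1}\,\dd\gamma
 =\lim_{s\to\infty}\int\varphi(W_s(x)-sy_i)\,\gamma(\dd x)
 =w_i\int\varphi\,\dd\gamma.\qedhere
\]
\end{proof}

\subsection{Late restarts and the Gabriel graph}

The first lemma is the form of \cite[Theorem~3.1(ii)]{BHLZ} that we need.
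The second is its counterpart across an interface.

\begin{lemma}[Restart in a Voronoi cell]\label{lem:one}
Let $Q$ be a compact subset of the open Voronoi cell of $y_i$. For all
large $s_1$, every trajectory with $Z_{s_1}\in Q$ ends at $y_i$. The
threshold for $s_1$ is uniform under small changes of the sites and
weights.
\end{lemma}

\begin{proof}
Choose a compact neighborhood $Q'$ of $\conv(Q\cup\{y_i\})$ in the open
cell. While $Z_s\in Q'$, we have $W_s'=y_i+O(e^{-\kappa s^2})$, with
constants locally uniform in the data. For large $s_1$ this gives
\[
 \Bigl|Z_s-\frac{s_1}sZ_{s_1}-\Bigl(1-\frac{s_1}s\Bigr)y_i\Bigr|\le\frac1s.
\]
So $Z_s$ never leaves $Q'$ and converges to $y_i$.
\end{proof}

\begin{lemma}[Restart along a Gabriel edge]\label{lem:two}
Let $c$ be the midpoint of a Gabriel edge $\{i,j\}$, let $v=y_i-c$, and let
$a\in K_c^\circ$. There is $\rho>0$ with the following property for all
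large $s_1$ and all $p\in v^\perp$ with $|p-a|\le\rho$. Among the states
\[
 W_{s_1}=s_1c+p+\lambda v,\qquad|\lambda|\le s_1,
\]
exactly one has endpoint $c$. It has $|\lambda|<1$, and its offset lies in
$K_c^\circ$. The states with larger $\lambda$ end at $y_i$, and those with
smaller $\lambda$ end at $y_j$.
\end{lemma}

\begin{proof}
Choose $\rho$ so that the closed ball $B$ of radius $2\rho$ around $a$ in
$L_c=v^\perp$ lies in $K_c^\circ$. Write $V_s=p_s+\lambda_sv$ with
$p_s\perp v$, and suppose for now that
\begin{equation}\label{eq:tube}
 p_s\in B,\qquad|\lambda_s|\le s+1.
\end{equation}
For $l\ne i,j$, put $h_l=|v_l|-|v|\ge0$. In \eqref{eq:V}, the exponent of
$l$ minus the larger of the exponents of $i$ and $j$ is at most
\[
 s\ip{p_s}{v_l}+s|\lambda_s||v|h_l-\tfrac12s^2h_l(h_l+2|v|)
 \le s\ip{p_s}{v_l}+s|v|h_l-\tfrac12s^2h_l^2.
\]
This is at most $-\kappa s$ for large $s$. When $h_l>0$ the last term
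dominates, and when $h_l=0$ we use $B\subset K_c^\circ$. Therefore
\[
 p_s'=O(e^{-\kappa s}),\qquad
 \lambda_s'=\tanh\Bigl(s\lambda_s|v|^2+\tfrac12\log\frac{w_i}{w_j}\Bigr)
 +O(e^{-\kappa s}).
\]
For large $s_1$, these equations exclude a first exit from \eqref{eq:tube}.
The endpoint thus lies in $[y_i,y_j]$. Each point of this segment other
than $c$ has a unique nearest site, so the endpoint is $y_i$, $y_j$, or
$c$.

If $\lambda_{s_1}\ge1$, then $\lambda_s'\ge1/2$ at all later times, and the
endpoint is $y_i$. Similarly, $\lambda_{s_1}\le-1$ gives $y_j$. Since the
cells are open, some intermediate state ends at $c$, and its offset
$\lim_sp_s$ lies in $B$. Suppose two states with the same $p$ end at $c$,
with offsets $a'$ and $a''$. Their difference is parallel to $v$, so
\eqref{eq:derivative} gives
\[
 0=\ip{V_{s_1}^{a'}-V_{s_1}^{a''}}{a'-a''}\ge\tfrac12|a'-a''|^2.
\]
The two states therefore coincide. By connectedness, each of the two
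remaining intervals of $\lambda$ has a single endpoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gabriel}]
\leavevmode
\head{Step 1: Adjacency.}
Let $x=\Theta_c(a)\in\Gamma_{ij}$. Since $W_s(x)-sc\to a$, the state
$W_{s_1}(x)$ is interior to the cylinder of Lemma~\ref{lem:two} for large
$s_1$. Pulling this cylinder back by $W_{s_1}$ proves the local statement.
It follows that $\partial A_i\cap\partial A_j$ contains $\Gamma_{ij}$ for a
Gabriel edge and is contained in $\Xi$ otherwise. This proves (i).

\head{Step 2: The planar interfaces form a graph.}
Let $d=2$ and $N\ge2$, the case $N=1$ being trivial. Then $\Xi$ is finite
and each $\Gamma_{ij}$ is an open arc. The limit set of either end of this
arc in $\R^2\cup\{\infty\}$ is nonempty and connected. It misses the open
cells, and it misses the other arcs by Step~1. It also misses
$\Gamma_{ij}$, because $\Theta_c$ is an embedding. Hence it is one point of
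$\Xi\cup\{\infty\}$. We obtain a finite multigraph $\mathcal G$ on the
sphere whose faces are the $A_i$. All faces are discs by
Corollary~\ref{cor:cells}, so $\mathcal G$ is connected.

\head{Step 3: Identification of the dual.}
Gabriel edges are Delaunay edges, so their straight-line drawing has no
crossings. For each edge choose $a\in K_c^\circ$, and replace $[y_i,y_j]$
by the polygonal path through
\[
 y_i,\qquad c+\frac v2+\frac a{s_1},\qquad
 c-\frac v2+\frac a{s_1},\qquad y_j.
\]
For large $s_1$, the new drawing is isotopic to the original one. View its
points as values of $Z_{s_1}$. Lemma~\ref{lem:one} applies to the two outer
segments of each path, and Lemma~\ref{lem:two} to the middle segment. The
path therefore runs in $Z_{s_1}(A_i)$, crosses $Z_{s_1}(\Gamma_{ij})$ once,
and continues in $Z_{s_1}(A_j)$.

Thus the drawing is a geometric dual of the connected plane multigraph
$Z_{s_1}(\mathcal G)$. By planar duality \cite[Section~4.6]{Diestel}, each
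of its faces contains exactly one vertex of $Z_{s_1}(\mathcal G)$, and
incidences between vertices and faces are preserved. Its outer face
contains $\infty$. Hence $\infty\in\overline{A_i}$ exactly when $y_i$ is
incident to that face.
\end{proof}

\subsection{The collision criterion}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
\leavevmode
\head{Step 1: A ray leaving the enclosed cell.}
Choose $j\ne i$ such that $y_i$ has no Gabriel neighbor other than $y_j$.
Theorem~\ref{thm:gabriel}(i) gives
$\partial A_i\setminus\Xi\subset\overline{A_j}$. The projection of $\Xi$
along $y_i-y_j$ has zero $(d-1)$-dimensional measure. As $A_i$ is open,
there is $x\in A_i$ whose line in this direction misses $\Xi$. Since $A_i$
is bounded, $x+s(y_i-y_j)\in\partial A_i$ for some $s>0$. The open set
$A_i+s(y_i-y_j)$ therefore meets $\overline{A_j}$, and so meets $A_j$. This
is \eqref{eq:cross}.

\head{Step 2: Positivity and persistence.}
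Under \eqref{eq:cross}, choose closed balls $B_i\subset A_i$ and
$B_j\subset A_j$ such that the interiors of $B_i+sy_i$ and $B_j+sy_j$
overlap for all $s$ in a compact interval $J$ of positive length. For
$t=s/(1+s)$ we have $C_t=(1-t)(G+sT(G))$. On an open set of values of
$C_t$, both $y_i$ and $y_j$ then have positive conditional probability.
Hence $\mathcal D(T)>0$.

On $B_i$ we have $Z_s\to y_i$ uniformly, by \eqref{eq:approx} and
Corollary~\ref{cor:cells}, and likewise on $B_j$. Continuous dependence on
the data up to a fixed large time, followed by Lemma~\ref{lem:one}, shows
that both balls remain in their cells after a small change of the data. So
\eqref{eq:cross} persists.

\head{Step 3: Gaussian mixtures.}
Put $\sigma_t=((1-t)^2+t^2\eps^2)^{1/2}$. Conditioning on the mixture
component shows that the flow-matching velocity of
$\mu*\mathcal N(0,\eps^2I_d)$ is
\[
 \bar y+\frac{\dot\sigma_t}{\sigma_t}(x-t\bar y),\qquad
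 \bar y=m_{t/\sigma_t}(x/\sigma_t).
\]
Its trajectories are $\sigma_tW_{t/\sigma_t}(x)$, so
$T_\eps=\eps W_{1/\eps}$. By \eqref{eq:approx} and \eqref{eq:derivative},
$T_\eps$ tends to $y_i$ in $C^1(B_i)$ and to $y_j$ in $C^1(B_j)$. For small
$\eps$ and all $s\in J$, the map $x\mapsto x+sT_\eps(x)$ therefore sends
the interiors of the two balls diffeomorphically onto overlapping open
sets. The sets $T_\eps(B_i)$ and $T_\eps(B_j)$ are disjoint. As in Step~2,
$\mathcal D(T_\eps)>0$.
\end{proof}

\section{Enclosed cells in explicit and random data}\label{sec:examples}

A point $y$ lies in the open ball with diameter $[p,q]$ exactly when
$\ip{p-y}{q-y}<0$. In particular, if $0,q,y$ are sites, then
\begin{equation}\label{eq:hide}
 \ip qy>|y|^2\quad\Longrightarrow\quad
 q\text{ is not a Gabriel neighbor of }0.
\end{equation}

\subsection{A six-site configuration}

\begin{proof}[Proof of Theorem~\ref{thm:reflow}(i)]
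In the plane, take
\begin{equation}\label{eq:six}
 \Y=\{(0,0),\ (1,0),\ (2,\pm8),\ (-14,\pm13)\}.
\end{equation}
The five nonzero sites, in angular order, form a pentagon with the origin
in its interior. Up to reflection, its sides $[p,q]$ are
\[
\begin{array}{ccc}
 p&q&\min_{y\in\Y\setminus\{p,q\}}\ip{p-y}{q-y}\\ \hline
 (1,0)&(2,8)&2\\
 (2,8)&(-14,13)&76\\
 (-14,13)&(-14,-13)&27
\end{array}
\]
The minima are positive, so every side is a Gabriel edge. By
Theorem~\ref{thm:gabriel}(ii), the cell of the origin is bounded for all
weights. Moreover,
\[
 \ip{(2,\pm8)}{(1,0)}=2>1,\qquad
 \ip{(-14,\pm13)}{(2,\pm8)}=76>68.
\]
By \eqref{eq:hide}, the only possible Gabriel neighbor of the origin is
$(1,0)$. Proposition~\ref{prop:cross}(i) gives \eqref{eq:cross}.

For $d>2$, place these sites in $\R^2\times\{0\}$. In \eqref{eq:W} the last
$d-2$ coordinates are constant and do not affect the first two. The cells
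are products of the planar cells with $\R^{d-2}$, so \eqref{eq:cross} still
holds. Proposition~\ref{prop:cross}(ii) gives all the assertions.
\end{proof}

\subsection{Large random samples}

\begin{proof}[Proof of Theorem~\ref{thm:reflow}(ii)]
\leavevmode
\head{Step 1: A local pattern that forces a collision.}
Let $\Lambda$ be the union of the copies of \eqref{eq:six} in the
coordinate planes $\operatorname{span}(e_1,e_k)$, $2\le k\le d$. The origin
is interior to $\conv\Lambda$, so $\max_{y\in\Lambda}\ip qy\ge\kappa|q|$
for all $q$. Also $|y|<20$ on $\Lambda$. Fix $R\ge100$ with
$\kappa R\ge1000$, and add to $\Lambda$ a finite $R/100$-dense subset of
the sphere $|y|=R$. Call the resulting set $\Lambda'$, and let $n$ be its
cardinality.

Suppose that the sites in $B(0,2R)$ consist of exactly one point within
distance $\zeta$ of each point of $\Lambda'$. The other sites are
arbitrary. For a sufficiently small fixed $\zeta>0$, apply \eqref{eq:hide}
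with the origin moved to the site $y_i$ near $0$. It excludes all sites of
norm at least $0.99R$ as Gabriel neighbors of $y_i$, by the choice of $R$.
The strict inequalities in the preceding proof exclude all remaining sites
except the one near $e_1$.

Next, let $|z|=3R/4$ and let $y$ be a site nearest to $z$. Then
$|y-z|\le0.27R$, which rules out the sites near $\Lambda$. Thus
$|y|\ge0.99R$ and
\[
 2\ip{y-z}z=|y|^2-|z|^2-|y-z|^2\ge R^2/4.
\]
By \eqref{eq:graph} and compactness, $\ip{b_s(z)}z>0$ on this sphere for
all $s$ beyond some $s_1$. No trajectory $Z_s$ enters the ball $B(0,3R/4)$
after that time. Hence $Z_{s_1}(A_i)$ is bounded, and so is $A_i$.
Proposition~\ref{prop:cross} gives $\mathcal D(T)>0$. The same argument
applies to every translate and dilate of the pattern.

\head{Step 2: The pattern occurs.}
In the ball where the density is bounded above and below, pack at least
$\kappa N$ disjoint balls of radius $N^{-1/d}$. Identify each with
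$B(0,2R)$ by translation and dilation, and let $E_\alpha$ be the event that
ball $\alpha$ contains the pattern. Write $p_\alpha$ for the probability
mass of that ball and $p_{\alpha,1},\dots,p_{\alpha,n}$ for those of its
$n$ small balls. All are comparable to $1/N$, uniformly in $\alpha$. Thus,
for large $N$ and $\alpha\ne\alpha'$,
\begin{align*}
 \mathbb P(E_\alpha)
 &=\frac{N!}{(N-n)!}(1-p_\alpha)^{N-n}\prod_kp_{\alpha,k}\ge\kappa,\\
 \mathbb P(E_\alpha\cap E_{\alpha'})
 &=\frac{N!}{(N-2n)!}(1-p_\alpha-p_{\alpha'})^{N-2n}
   \prod_kp_{\alpha,k}\,p_{\alpha',k}\\
 &=\bigl(1+O(1/N)\bigr)\mathbb P(E_\alpha)\mathbb P(E_{\alpha'}).
\end{align*}
Here the constants depend only on $d$ and the density. By Chebyshev's
inequality, some $E_\alpha$ occurs with probability $1-O(1/N)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For finite data, the critical points of the distance function and their
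cones label all flow-matching trajectories. The weights affect the shapes
of the cells, but every cell is a smooth image of $\R^d$ under a
diffeomorphism, and adjacency is always given by the Gabriel graph. A
bounded cell with a single neighbor makes the reflow segments collide. In
each fixed dimension $d\ge2$, large random samples contain such a cell with
high probability.

These results concern exact straightness. They give no quantitative lower
bound on $\mathcal D(T)$ and are compatible with the nearly straight paths
observed in high dimension. We have not determined whether some fixed larger
number of reflow steps always suffices, or which cells are bounded when
$d\ge3$.

\end{document}
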